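# How Many Parties Fit on a Line? Constituency Insurance and the Dimension of Political Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does one left–right axis describe a whole party system? I extend Bonomi's model of constituency insurance from two parties to $n\ge3$. Voters have quadratic loss and an elliptical distribution with principal variances $\lambda_1\ge\lambda_2\ge\cdots$. Each election is a contest between two randomly drawn parties under a wide uniform popularity shock. The pure equilibria with the highest total party payoff are one-dimensional if and only if $\lambda_1/\lambda_2\ge1+\frac12+\cdots+\frac1{n-1}$. They have at most two dimensions for every $n$ if and only if $1/\lambda_3\ge1/\lambda_1+1/\lambda_2$. A second harmonic threshold determines whether any one-dimensional equilibrium exists. For polynomial payoffs from votes, that threshold carries over, boundary case aside, to elections in which all parties compete at once under sufficiently dispersed, smooth, independent shocks.

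## 1 Introduction

> *"There are billions of potential conflicts in any modern society, but only a few become significant."*
> — E. E. Schattschneider, *The Semisovereign People* (1960)

Citizens disagree on many issues, yet party systems are usually mapped with one or two axes (e.g., Kriesi et al., 2006). Bonomi (2026) explains which axis appears. When power has diminishing returns, parties differentiate in order to keep a constituency after bad news. In an elliptical electorate, two such parties prefer to divide along a leading principal component of voter opinion.

Two platforms always lie on a line, however, so a two-party model cannot say how many axes there will be. A third party may squeeze between its rivals or distinguish itself on another issue. How many parties can one divide accommodate? And once a second divide opens, do more parties keep opening new ones?

I study these questions with $n$ identical parties and Bonomi's elliptical electorate. In the baseline, two randomly drawn parties are in contention at each election, and their contest is his two-party election. Call a pure equilibrium *party-preferred* if no other gives the parties a higher total payoff. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the variances of the principal components of voter opinion.

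The main result gives the exact capacity of the line. For $n\ge3$, party-preferred equilibria are one-dimensional if and only if
$$\frac{\lambda_1}{\lambda_2}\ \ge\ 1+\frac12+\cdots+\frac1{n-1}.$$
The parties are then evenly spaced between the two platforms of the two-party model. This arrangement remains an equilibrium up to roughly twice as many parties. Beyond a second exact threshold, no equilibrium is one-dimensional. Neither threshold depends on the electoral rule or on party organization.

Every line therefore breaks eventually, but a plane need not. If $1/\lambda_3\ge1/\lambda_1+1/\lambda_2$, party-preferred equilibria use only the first two components, whatever the number of parties. If this inequality fails, every equilibrium with enough parties has at least three dimensions. I also give the exact condition for staying within three dimensions, and a sufficient condition for each higher number.

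The pairwise game is also the limit of an election in which all parties compete at once and their independent popularity shocks become dispersed. When payoffs are polynomial in vote share and dispersion is large, the same threshold governs the existence of a one-dimensional equilibrium, except possibly at equality.

The closest work is Bonomi (2026), whose payoff formula and potential I extend and whose Theorem 1 is the case $n=2$. His mechanism is related to that of Bernhardt, Buisseret, and Hidir (2020). In multiparty probabilistic voting, Lin, Enelow, and Dorussen (1999) and Schofield (2007) give conditions for convergence to the center. Schofield's local analysis also links divergence to the principal axis of the electorate. McMurray (2023) derives a left–right axis from information aggregation with two candidates, and Campbell and Ackland (2026) compute planar multiparty configurations numerically. The results here are global conditions on the dimension of a differentiated party system.

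Mathematically, the parties resemble mutually repelling particles in a quadratic trap. Even spacing on a line is classical for this interaction (Baxter, 1963), and the buckling of a line into a zigzag is familiar from ion chains (Fishman et al., 2008). The difficulty is to show that no distant configuration overtakes the line before it buckles. I resolve it with an identity for lotteries over rankings (Lemma 2), which to my knowledge is new. The many-party limit adapts the projection method that Carrillo and Shu (2022) use for singular interactions; see also Frank et al. (2025).

Section 2 presents the model. Section 3 finds the capacity of the line, and Section 4 studies further dimensions. Section 5 puts all parties in contention at once. Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Constituency Insurance with Many Parties

### 2.1 Electoral environment

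A voter with bliss point $X\in\mathbb R^K$, $K\ge2$, obtains utility $-\|x-X\|^2$ from platform $x$. Bliss points have an absolutely continuous distribution with compact support, mean zero, and covariance matrix $\Sigma$. Choose coordinates $e_1,\dots,e_K$ so that
$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_K),\qquad\lambda_1\ge\cdots\ge\lambda_K>0.$$
The electorate is *elliptical*: there is a symmetric random variable $Z$ such that every projection $q^\top X$ is distributed as $\|q\|_\Sigma Z$, where $\|q\|_\Sigma=\sqrt{q^\top\Sigma q}$.

There are $n\ge2$ parties, and $m=n-1$. They simultaneously choose platforms $x_i$ in a closed ball $D$ centered at zero whose interior contains the support of $X$. Party $i$'s policy advantage over party $j$ is
$$\Delta_{ij}(X)=2(x_i-x_j)^\top X-\|x_i\|^2+\|x_j\|^2.$$

After platforms are chosen, a pair $\{i,j\}$ is drawn uniformly to be in contention. The other parties receive no votes. A voter supports $i$ if $\Delta_{ij}(X)>\epsilon$ and supports $j$ otherwise. The common shock $\epsilon$ is uniform on $[-\phi,\phi]$, with $\phi>\operatorname{diam}(D)^2$. Equivalently, parties run on national platforms, each pair contests one region, and payoffs are averaged over regions.

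### 2.2 The value of votes

Vote share $s$ is worth $\nu(s)$. The function $\nu$ is strictly increasing, with $\nu(0)=0$, $\nu(1)=1$, and
$$\nu(s)+\nu(1-s)>1\qquad\text{for }0<s<1.$$
These properties follow from Bonomi's assumptions of constant-sum power and a strictly concave value of power. They allow majority premia and other jumps.

For a bounded function $Y$ of the bliss point, define the rank-weighted mean
$$I(Y)=\int_{-\infty}^{\infty}\big[\nu(\Pr(Y>t))-\mathbf 1\{t<0\}\big]\,dt.$$
It is monotone and satisfies $I(aY+b)=aI(Y)+b$ for $a\ge0$. Bonomi's multiplier is $\kappa=I(Z)$, which is positive by the symmetry of $Z$ and the inequality above.

A contest against $j$ gives party $i$ the expected payoff $\frac12+I(\Delta_{ij})/(2\phi)$. Its overall payoff is therefore $V_i=\frac1n+\frac{u_i}{n\phi}$, where
$$u_i=\frac1m\sum_{j\ne i}I(\Delta_{ij})=\frac1m\sum_{j\ne i}\Big(2\kappa\|x_i-x_j\|_\Sigma-\|x_i\|^2+\|x_j\|^2\Big).\tag{1}$$
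The first term is the insurance value of separating from a rival. The second is the cost of leaving the center.

Equilibrium means pure-strategy Nash equilibrium. An equilibrium is *party-preferred* if it maximizes $\sum_iV_i$ among equilibria. Every party would choose such an equilibrium before learning which of its positions it will occupy. The *dimension* of a profile is that of the affine hull of its platforms, and a profile of dimension at most one is *collinear*.

### 2.3 Potential and equilibrium

Rescale platforms as $z_i=(m/\kappa)\Sigma^{1/2}x_i$. Let $Q(z)=z^\top\Sigma^{-1}z$ and
$$\Phi(z_1,\dots,z_n)=2\sum_{i<j}\|z_i-z_j\|-\sum_iQ(z_i).$$
A *ranking* is a vector $r$ whose entries are a permutation of $1-n,3-n,\dots,n-1$. Since $r_i=\sum_j\operatorname{sign}(r_i-r_j)$, every ranking satisfies
$$\sum_{i<j}|r_i-r_j|=\sum_ir_i^2=c_n:=\frac{n(n^2-1)}3.\tag{2}$$

**Proposition 1 (Equilibrium).** *The party-preferred equilibria are exactly the global maximizers of $\Phi$, and they exist. In every equilibrium the platforms are distinct and sum to zero. Every collinear equilibrium has the form*
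$$x_i=\kappa\sqrt\lambda\,\frac{r_i}{m}\,e,$$
*where $r$ is a ranking and $e$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$.*

Call a profile of this form with $e=e_1$ a *left–right profile*. Its extreme parties stand at $\pm\kappa\sqrt{\lambda_1}e_1$, as in the two-party model, and the others are evenly spaced between them. By (2), its potential is $\lambda_1c_n$.

## 3 How Many Parties Fit on a Line?

Let $H_k=1+\frac12+\cdots+\frac1k$, with $H_0=0$, and let
$$T_n=\tfrac12\big(H_{\lfloor(n-1)/2\rfloor}+H_{\lceil(n-1)/2\rceil}\big).$$

**Theorem 1 (Capacity of the line).** *Consider the model of Section 2 with $n\ge3$.*

*(i) If $\lambda_1\ge H_{n-1}\lambda_2$, the party-preferred equilibria are exactly the left–right profiles. Otherwise, no party-preferred equilibrium is collinear.*

*(ii) If $\lambda_1\ge T_n\lambda_2$, the left–right profiles are equilibria. Otherwise, no equilibrium is collinear.*

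Because $H_k$ grows like $\log k$, capacity is exponential in the dominance of the first component.

| $\lambda_1/\lambda_2$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $n$ for which the line is party-preferred | 3 | 4 | 11 | 31 |
| Largest $n$ for which the line is an equilibrium | 5 | 8 | 22 | 61 |

Electoral rules and party organization enter only through $\kappa$. They change the scale of the party system and leave its shape unchanged.

### 3.1 Where the line gives way

A small step off the line adds more distance from a near rival than from a far one. For a vector $y\in\mathbb R^n$ of sideways steps, the second-order gain is proportional to
$$L_r(y)=\sum_{i<j}\frac{(y_i-y_j)^2}{|r_i-r_j|}.$$
The spectrum of this form is the discrete counterpart of a classical identity for Legendre polynomials (Tuck, 1964). I claim no novelty for it and include a proof for completeness.

**Lemma 1 (Harmonic spectrum).** *Number the parties $t=0,\dots,m$ in the order given by $r$. The quadratic form $L_r$ has eigenvalues $H_0,H_1,\dots,H_m$. Its top eigenspace is spanned by $\psi_t=(-1)^t\binom mt$. Its largest diagonal entry is $T_n$, attained by a central party.*

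Both thresholds in Theorem 1 thus originate at the center of the party system. A central party has the most close rivals and is the first to gain from leaving the line alone. The first joint displacement to raise the potential is the zigzag $\psi$, in which neighbors take opposite sides of the new issue and centrists move the most.

### 3.2 Comparing the line with every other profile

Lemma 1 concerns small displacements. Parties could also change their order, or two of them could share a left–right position and differ only on another issue. The next lemma handles all such rearrangements together.

**Lemma 2 (Ranking lottery).** *For every $a\in\mathbb R^n$ with $\sum_ia_i=0$, there is a random ranking $r$ such that*
$$\sum_{i<j}\frac{(a_i-a_j)^2}{\mathbb E|r_i-r_j|}=\sum_ia_i^2.\tag{3}$$

Take any profile and write $z_i=\lambda_1(a_i,y_i)$, with $a_i\in\mathbb R$ and $y_i\in\mathbb R^{K-1}$. For $k=2,\dots,K$, let $y^k\in\mathbb R^n$ collect the parties' entries on component $k$. Apply Lemma 2 to $a$ minus its mean, and set $d_{ij}=\mathbb E|r_i-r_j|$ and $\ell_{ij}=\|z_i-z_j\|/\lambda_1$. Then
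$$
\begin{aligned}
2\sum_{i<j}\ell_{ij}&\le\sum_{i<j}\Big(d_{ij}+\frac{\ell_{ij}^2}{d_{ij}}\Big)\\
&\le c_n+\|a\|^2+\sum_{i<j}\frac{\|y_i-y_j\|^2}{d_{ij}}\\
&\le c_n+\|a\|^2+\sum_{k\ge2}\mathbb E\,L_r(y^k).
\end{aligned}\tag{4}
$$
The first step is $(\ell_{ij}-d_{ij})^2\ge0$. The second uses (2), (3), and the fact that centering $a$ cannot raise its norm. The third is Jensen's inequality. Consequently,
$$\frac{\Phi}{\lambda_1}\ \le\ c_n+\sum_{k\ge2}\Big(\mathbb E\,L_r(y^k)-\frac{\lambda_1}{\lambda_k}\|y^k\|^2\Big).\tag{5}$$
The gain from any rearrangement is therefore at most the average second-order gain from the same sideways steps, taken over a lottery of evenly spaced lines. This is why the local thresholds are also the global ones.

## 4 How Many Divides?

Taagepera and Grofman (1985) proposed that the effective number of parties exceeds the number of issue dimensions by one. The model yields that relation between $n$ and dimension when $\lambda_1=\cdots=\lambda_{n-1}$. Indeed, $\sum_iQ(z_i)\ge\sum_{i<j}\|z_i-z_j\|^2/(n\lambda_1)$. The resulting upper bound on $\Phi$ is largest exactly when every distance equals $n\lambda_1$, and a centered regular simplex in the leading eigenspace attains it.

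Unequal variances can break this link entirely. For $2\le k<K$, consider the condition
$$\frac{k-1}{\lambda_{k+1}}\ \ge\ \frac1{\lambda_1}+\cdots+\frac1{\lambda_k}.\tag{$C_k$}$$
By convention, $(C_k)$ holds when $k\ge K$. Note that $(C_2)$ implies $(C_3)$.

### 4.1 A ceiling on dimension

**Theorem 2 (Dimension ceiling).** *Consider the model of Section 2, and let $2\le k<K$. If $(C_k)$ holds, then for every $n$, all platforms of every party-preferred equilibrium lie in the span of $e_1,\dots,e_k$. If $(C_k)$ holds with its right side doubled, the same is true of every equilibrium.*

For example, $\lambda_3\le\lambda_2/2$ keeps party-preferred equilibria in a plane, and $\lambda_3\le\lambda_2/4$ keeps all equilibria there.

The reason is that crowding limits itself. A weakly divisive issue is worth taking up only if parties are tightly packed. With two or more stronger issues available, tightly packed parties can already separate by sidestepping within those issues. On a line there is no such sidestep, so crowding grows without bound. The proof sums second-order conditions over directions, a device that Balagué et al. (2013) use to obtain lower bounds on dimension for interaction energies.

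### 4.2 Large party systems

With many parties, equilibrium selection no longer matters. Let $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ be uniform on the unit sphere of $\mathbb R^3$.

**Theorem 3 (Many parties).** *In the model of Section 2, as $n\to\infty$, the empirical distribution of platforms converges weakly to the same limit along every sequence of equilibria.*

*(i) If $(C_2)$ holds, the limit is the law of $\alpha_1\Theta_1e_1+\alpha_2\Theta_2e_2$ for some $\alpha_1,\alpha_2>0$.*

*(ii) If $(C_2)$ fails and $(C_3)$ holds, it is the law of $\sum_{h\le3}\alpha_h\Theta_he_h$ for some $\alpha_1,\alpha_2,\alpha_3>0$.*

*(iii) If $(C_3)$ fails, its support spans at least four dimensions.*

In case (i) the parties fill an ellipse. In case (ii) they cover the surface of an ellipsoid, and the limit has no mass near the center. In both cases, party positions on each contested issue are uniformly distributed, whatever the shape of $Z$.

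The covariance matrices of platforms converge along with their distributions, and rank is lower semicontinuous. The ceiling is therefore exact in two and three dimensions.

**Corollary 1 (Exact ceilings).** *Let $k\in\{2,3\}$. Party-preferred equilibria have dimension at most $k$ for every $n$ if and only if $(C_k)$ holds. If it fails, every equilibrium has dimension greater than $k$ once $n$ is large enough.*

## 5 Elections with All Parties in Contention

Now let each voter choose among all $n$ parties, supporting the one that maximizes $-\|x_i-X\|^2+\phi\xi_i$. The popularity shocks $\xi_i$ are common to all voters and independent across parties. They share a cdf $F$ with a continuously differentiable density $f$, where $f$ and $f'$ are bounded. Normal shocks are an example. Each party's payoff $V_i^\phi$ is the expected value of $\nu$ at its vote share. Call this the *simultaneous election*.

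**Proposition 2 (Simultaneous elections).** *Fix $n\ge3$, the electorate, $D$, $\nu$, and $F$.*

*(i) There is $\beta>0$ such that $V_i^\phi=\frac1n+\frac\beta\phi u_i+O(\phi^{-2})$ uniformly on $D^n$. Hence every limit of equilibria as $\phi\to\infty$ is an equilibrium of the model of Section 2.*

*(ii) If $\lambda_1<T_n\lambda_2$, the simultaneous election has no collinear equilibrium for large $\phi$.*

*(iii) If $\lambda_1>T_n\lambda_2$ and $\nu$ is a polynomial, then for large $\phi$ it has an equilibrium with all platforms on the first principal axis.*

When shocks are dispersed, close three-way races are much rarer than close two-way races, so pairwise contests govern incentives. In Bonomi's organizational model, polynomial payoffs arise from proportional power and affiliate returns that are polynomial in rank.

## 6 Conclusion

In this model, the demand for protected constituencies determines how many divides a party system has. One divide holds a number of parties that is finite but exponential in its dominance. Two divides hold any number, provided that the third is weak enough.

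The analysis takes the number of parties as given and assumes an elliptical electorate. For $k\ge4$, I have shown only that $(C_k)$ is sufficient. Allowing entry would make it possible to determine the number of parties and the number of divides together.

## Appendix A. Proofs

### A.1 Equilibrium

**Proof of Proposition 1.** Use (1) to extend $u_i$ to all platforms in $\mathbb R^K$. Up to terms independent of $z_i$,
$$(m/\kappa)^2u_i=2\sum_{j\ne i}\|z_i-z_j\|-Q(z_i).$$
Thus a unilateral deviation changes $u_i$ by $(\kappa/m)^2$ times the change in $\Phi$.

The displayed function has a maximizer in $z_i$. No maximizer equals a rival's platform, because there the symmetric second difference with a small step $h\ne0$ is at least $4\|h\|-2Q(h)>0$. Every maximizer therefore satisfies
$$\Sigma^{-1}z_i=\sum_{j\ne i}\omega_{ij},\qquad\omega_{ij}=\frac{z_i-z_j}{\|z_i-z_j\|}.\tag{A.1}$$
It follows that $\|x_i\|\le\kappa\sqrt{\lambda_1}=I(e_1^\top X)\le\operatorname{ess\,sup}\|X\|$. All best responses are thus interior to $D$, and restricting platforms to $D$ does not change the equilibria.

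At an equilibrium, summing (A.1) over $i$ gives $\sum_iz_i=0$. Taking its inner product with $z_i$ and summing gives $\sum_iQ(z_i)=\sum_{i<j}\|z_i-z_j\|$. Hence, at every equilibrium,
$$\sum_iu_i=4(\kappa/m)^2\sum_{i<j}\|z_i-z_j\|=4(\kappa/m)^2\,\Phi.$$
The function $\Phi$ is continuous and tends to $-\infty$ at infinity. Its global maximizers therefore exist and are equilibria. By the last display, they are exactly the party-preferred ones.

A collinear equilibrium is centered, so $z_i=t_ie$ for a unit vector $e$ and distinct numbers $t_i$. Then (A.1) reads $t_i\Sigma^{-1}e=r_ie$, where $r_i=\sum_j\operatorname{sign}(t_i-t_j)$ is a ranking. Thus $e$ is an eigenvector of $\Sigma$, with eigenvalue $\lambda$ say, and $z_i=\lambda r_ie$. Undoing the rescaling gives the stated form. ∎

### A.2 The capacity of the line

**Proof of Lemma 1.** The symmetric matrix $L$ of the form acts on functions $p$ on $\{0,\dots,m\}$ by
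$$(Lp)(t)=\frac12\sum_{s\ne t}\frac{p(t)-p(s)}{|t-s|}.$$
It annihilates constants. For $p(t)=t^k$ with $1\le k\le m$,
$$(Lp)(t)=\frac12\sum_{l=0}^{k-1}t^{k-1-l}\sum_{s=0}^m\operatorname{sign}(t-s)\,s^l.$$
The inner sum equals $2\sum_{s<t}s^l+t^l-\sum_{s=0}^ms^l$. This is a polynomial in $t$ of degree $l+1$ with leading coefficient $2/(l+1)$. Hence $Lp$ equals $H_kt^k$ plus terms of lower degree.

So $L$ is triangular in the basis $1,t,\dots,t^m$, with eigenvalues $H_0,\dots,H_m$. The first $m$ eigenvectors span the polynomials of degree less than $m$. The last is orthogonal to them and is therefore a multiple of the $m$-th difference vector $\psi$. Finally, the diagonal entries are $(H_t+H_{m-t})/2$. They are largest at the center because the increments of $H_t$ decrease. ∎

**Proof of Lemma 2.** Write $a(S)=\sum_{i\in S}a_i$. Let $P_n$ be the set of $a\in\mathbb R^n$ that sum to zero and satisfy $a(S)\le|S|(n-|S|)$ for all $S$. These are the inequalities of the permutohedron (Rado, 1952). Both sides of (3) are quadratic in $a$, so by scaling it suffices to treat $a\in P_n$. I prove by induction on $n$ that for each $a\in P_n$ some random ranking satisfies both (3) and $\mathbb Er=a$.

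If $a=0$, which covers $n=1$, multiply a fixed ranking by a fair random sign. Otherwise, let
$$\theta=\max_{0<|S|<n}\frac{a(S)}{|S|(n-|S|)}\in(0,1],\qquad b=a/\theta\in P_n.$$
Let $S$ attain the maximum, and put $p=|S|$ and $q=n-p$, so that $b(S)=pq$. Define
$$b_i'=b_i-q\quad(i\in S),\qquad b_j''=b_j+p\quad(j\notin S).$$
Both vectors sum to zero. If $A\subseteq S$ has $k$ elements, then
$$b'(A)\le k(n-k)-kq=k(p-k).$$
If $B\subseteq S^c$ has $k$ elements, then
$$b''(B)=b(S\cup B)-pq+kp\le(p+k)(q-k)-pq+kp=k(q-k).$$
Thus $b'\in P_p$ and $b''\in P_q$. Let $r'$ and $r''$ be the random rankings supplied by induction.

Define $\tilde r$ as $r'+q$ on $S$ and $r''-p$ on $S^c$. This is a ranking of all $n$ parties with mean $b$, and it always places $S$ above $S^c$. For $i\in S$ and $j\notin S$, it follows that $\mathbb E|\tilde r_i-\tilde r_j|=b_i-b_j$. Therefore
$$
\begin{aligned}
\sum_{i<j}\frac{(b_i-b_j)^2}{\mathbb E|\tilde r_i-\tilde r_j|}
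&=\|b'\|^2+\|b''\|^2+\sum_{i\in S,\,j\notin S}(b_i-b_j)\\
&=\|b'\|^2+\|b''\|^2+pq^2+qp^2=\|b\|^2.
\end{aligned}
$$
Finally, let $r=\sigma\tilde r$, where $\sigma\in\{-1,1\}$ is independent of $\tilde r$ and has mean $\theta$. Then $\mathbb Er=a$, and rank distances are unchanged. Multiplying the last display by $\theta^2$ gives (3). ∎

**Proof of Theorem 1.** *Necessity.* By Proposition 1, a collinear equilibrium has $z_i=\lambda r_ie$ with $\Sigma e=\lambda e$. There is a unit eigenvector $e'\perp e$ with eigenvalue $\lambda'\ge\lambda_2$, so $\lambda/\lambda'\le\lambda_1/\lambda_2$. For $y\in\mathbb R^n$, moving each $z_i$ by $ty_ie'$ changes $\Phi$ by
$$\frac{t^2}\lambda\Big(L_r(y)-\frac\lambda{\lambda'}\|y\|^2\Big)+O(t^4).$$
If $\lambda_1<H_m\lambda_2$, take $y=\psi$. The change is positive for small $t\ne0$, so the profile is not party-preferred. If $\lambda_1<T_n\lambda_2$, let $y$ be the indicator of a central party. That party then has a profitable deviation, a contradiction.

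*Sufficiency in (ii).* After a unilateral deviation from a left–right profile, each $y^k$ has at most one nonzero entry. Lemma 1 gives $L_r(y^k)\le T_n\|y^k\|^2$ for every ranking $r$. If $\lambda_1\ge T_n\lambda_2$, then (5) yields $\Phi\le\lambda_1c_n$, so the deviation is not profitable.

*Sufficiency in (i).* Suppose $\lambda_1\ge H_m\lambda_2$. By Lemma 1, every summand in (5) is nonpositive at every profile. The left–right profiles therefore maximize $\Phi$. At any maximizer, all summands in (5) vanish and all inequalities in (4) are equalities.

Suppose a maximizer has $y^k\ne0$ for some $k$. Fix a ranking $r^0$ in the support of the lottery. Since the $k$-th summand vanishes, $L_{r^0}(y^k)=H_m\|y^k\|^2$. Thus $y^k$, listed in the order $r^0$, is a nonzero multiple of $\psi$.

Parties adjacent under $r^0$ then have $y_i\ne y_j$. For each such pair, equality in Jensen's inequality makes $|r_i-r_j|$ constant, and hence equal to $2$, on the support. It follows that $r=\pm r^0$ almost surely. Equality in the first step of (4) now gives $\ell_{ij}=|r_i^0-r_j^0|$ for all pairs.

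The first three parties in the order $r^0$ thus have distances $\ell_{ij}$ equal to $2$, $2$, and $4$, so the second is the midpoint of the other two. This contradicts the alternating signs of $\psi$. Every maximizer therefore lies on the first axis, and by Proposition 1 it is a left–right profile. ∎

### A.3 Further dimensions

For a set $A$ of coordinates, write $\Lambda(A)=\sum_{h\in A}1/\lambda_h$, and let $\Lambda_k=\Lambda(\{1,\dots,k\})$.

**Proof of Theorem 2.** Take an equilibrium, and suppose that $\zeta=(e_l^\top z_i)_{i\le n}$ is nonzero for some $l>k$. Put
$$w_{ij}=\frac1{\|z_i-z_j\|},\qquad\tilde w_{ij}=w_{ij}\sum_{h\le k}\big(1-(e_h^\top\omega_{ij})^2\big).$$
Multiplying coordinate $l$ of (A.1) by $\zeta_i$ and summing gives
$$\sum_{i<j}w_{ij}(\zeta_i-\zeta_j)^2=\|\zeta\|^2/\lambda_l>0.$$
Whenever $\zeta_i\ne\zeta_j$, the unit vector $\omega_{ij}$ has a nonzero $l$-th coordinate, so $\tilde w_{ij}>(k-1)w_{ij}$. Hence
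$$\sum_{i<j}\tilde w_{ij}(\zeta_i-\zeta_j)^2>\frac{k-1}{\lambda_{k+1}}\|\zeta\|^2.\tag{A.2}$$

The platforms are distinct, so $\Phi$ is smooth near the equilibrium. If the equilibrium is party-preferred, the second-order condition for moving each $z_i$ by $t\zeta_ie_h$ is
$$\sum_{i<j}w_{ij}\big(1-(e_h^\top\omega_{ij})^2\big)(\zeta_i-\zeta_j)^2\le\|\zeta\|^2/\lambda_h.$$
Summing over $h\le k$ bounds the left side of (A.2) by $\Lambda_k\|\zeta\|^2$. This contradicts $(C_k)$.

At an arbitrary equilibrium, the second-order conditions for moving party $i$ alone along $e_1,\dots,e_k$ sum to $\sum_{j\ne i}\tilde w_{ij}\le\Lambda_k$. Since $(\zeta_i-\zeta_j)^2\le2\zeta_i^2+2\zeta_j^2$, the left side of (A.2) is at most $2\Lambda_k\|\zeta\|^2$. This contradicts the doubled condition. ∎

**Proof of Theorem 3.** Work with $v_i=z_i/m=\Sigma^{1/2}x_i/\kappa$, a diagonal rescaling that does not depend on $n$. Let $g$ be a standard normal vector in $\mathbb R^K$ and let $\gamma=\sqrt{\pi/2}$, so that $\|v\|=\gamma\,\mathbb E|g^\top v|$. Call a compactly supported probability measure $\mu$ *stable* if every point of its support maximizes
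$$W_\mu(v)=2\int\|v-v'\|\,d\mu(v')-Q(v).$$

*Step 1: the limit.* By (A.1), $\|v_i\|\le\lambda_1$ in every equilibrium. Suppose that equilibrium empirical distributions converge to $\mu$ along a subsequence. Each $v_i$ maximizes $\frac2m\sum_{j\ne i}\|v-v_j\|-Q(v)$. These functions converge to $W_\mu$ uniformly in $i$ and on bounded sets. Every point in the support of $\mu$ is a limit of platforms, so $\mu$ is stable.

If $\mu$ and $\mu'$ are both stable, then $\int(W_\mu-W_{\mu'})\,d(\mu-\mu')\ge0$. Let $G_g$ and $G_g'$ be the cdfs of $g^\top v$ under the two measures. The energy-distance identity (see Székely and Rizzo, 2013), applied to each projection, gives
$$\int(W_\mu-W_{\mu'})\,d(\mu-\mu')=-4\gamma\,\mathbb E\int\big(G_g(t)-G_g'(t)\big)^2dt.$$
Almost all projections therefore agree, so the characteristic functions agree and $\mu=\mu'$.

Hence there is exactly one stable measure $\mu^\star$, and every sequence of equilibria converges to it. By uniqueness, $\mu^\star$ is invariant under sign changes of coordinates. It has mean zero and a diagonal covariance matrix, so its support spans a coordinate subspace. Uniqueness holds equally for the problem restricted to any coordinate subspace $\mathbb R^A$.

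*Step 2: candidates.* Let $A$ be a set of two or three coordinates. Choose $\tau\in\mathbb R_+^A$ to maximize
$$2\gamma\,\mathbb EN-\sum_{h\in A}\frac{\tau_h}{\lambda_h},\qquad N=\Big(\sum_{h\in A}\tau_hg_h^2\Big)^{1/2}.$$
The first term is homogeneous of degree $1/2$, so a maximizer exists and is nonzero. The first-order conditions are
$$\gamma\,\mathbb E[g_h^2/N]\le1/\lambda_h\quad(h\in A),\qquad\text{with equality if }\tau_h>0.\tag{A.3}$$
At $\tau_h=0$, the right derivative is obtained by monotone convergence.

Let $A_+=\{h:\tau_h>0\}$ and $k=|A_+|$. For $h\notin A_+$, independence gives $\mathbb E[g_h^2/N]=\mathbb E[1/N]$. This is infinite when $k=1$, so (A.3) forces $k\in\{2,3\}$. The length $R$ of $(g_h)_{h\in A_+}$ is independent of its direction and satisfies $\mathbb ER=(k-1)\mathbb E[1/R]$. Summing the equalities in (A.3) therefore gives
$$\Lambda(A_+)=\gamma\,\mathbb E[R^2/N]=(k-1)\,\gamma\,\mathbb E[1/N].\tag{A.4}$$

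*Step 3: stability.* Let $\mu_A$ be the law of $Y=\sum_{h\in A}\sqrt{\tau_h}\,\Theta_{(h)}e_h$, where the $\Theta_{(h)}$ are distinct coordinates of $\Theta$, taken independent of $g$. By Archimedes' theorem on the sphere, $g^\top Y$ is uniform on $[-N,N]$ given $g$. For every real $s$, it follows that
$$N\ \le\ 2\,\mathbb E\big[\,|s-g^\top Y|\ \big|\ g\big]\ \le\ N+s^2/N,$$
with equality on the right when $|s|\le N$. Put $s=g^\top v$ and take expectations. Cross terms vanish by symmetry, so (A.3) and (A.4) yield
$$W_{\mu_A}(v)\le\gamma\,\mathbb EN+\sum_{h\notin A_+}\Big(\frac{\Lambda(A_+)}{k-1}-\frac1{\lambda_h}\Big)(e_h^\top v)^2.$$

On the support of $\mu_A$ we have $|g^\top v|\le N$, so $W_{\mu_A}=\gamma\,\mathbb EN$ there. For $h\notin A_+$, dominated convergence shows that $t^{-2}\big(W_{\mu_A}(te_h)-\gamma\,\mathbb EN\big)$ tends to the coefficient in parentheses as $t\to0$. Thus $\mu_A$ is stable if and only if
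$$\Lambda(A_+)\le\frac{k-1}{\lambda_h}\qquad\text{for all }h\notin A_+.\tag{A.5}$$
By (A.3) and (A.4), this inequality always holds for $h\in A\setminus A_+$. So $\mu_A$ is always stable in the problem restricted to $\mathbb R^A$.

*Step 4: the three cases.* In case (i), take $A=\{1,2\}$. Then $A_+=A$, and (A.5) is $(C_2)$. Hence $\mu^\star=\mu_A$.

In case (ii), take $A=\{1,2,3\}$. If $A_+$ omitted some $h\in A$, we would have $\Lambda_2\le\Lambda(A_+)\le1/\lambda_h\le1/\lambda_3$, which is $(C_2)$. Hence $A_+=A$, condition (A.5) is $(C_3)$, and $\mu^\star=\mu_A$.

In case (iii), $K\ge4$. Suppose the support of $\mu^\star$ spans at most three dimensions. It then lies in $\mathbb R^A$ for a set $A$ of three coordinates, and uniqueness in $\mathbb R^A$ gives $\mu^\star=\mu_A$. So (A.5) holds. Choosing $h\le k+1$ outside $A_+$ gives $\Lambda_k\le\Lambda(A_+)\le(k-1)/\lambda_{k+1}$. Thus $(C_2)$ or $(C_3)$ holds, and either contradicts the failure of $(C_3)$. ∎

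### A.4 Simultaneous elections

**Proof of Proposition 2.** *(i)* Let $M=\operatorname{diam}(D)^2$, which bounds $|\Delta_{ij}|$. Condition on the shocks of party $i$'s rivals. Let $\xi^*$ be the largest, attained by $j^*$, and put
$$Y=\min_{j\ne i}\big\{\Delta_{ij}(X)+\phi(\xi^*-\xi_j)\big\}\in[-M,M].$$
Ties aside, a voter supports $i$ exactly when $Y>\phi(\xi^*-\xi_i)$. The conditional payoff is therefore
$$1-F(\xi^*)+\frac1\phi\int_{-M}^M\big[\nu(\Pr(Y>t))-\mathbf 1\{t<0\}\big]f(\xi^*-t/\phi)\,dt.$$
Because $f'$ is bounded, this equals $1-F(\xi^*)+f(\xi^*)I(Y)/\phi+O(\phi^{-2})$.

We have $Y=\Delta_{ij^*}$ unless another rival's shock is within $2M/\phi$ of $\xi^*$, an event of probability $O(1/\phi)$. Moreover, $j^*$ is uniform and independent of $\xi^*$, and $\mathbb E[1-F(\xi^*)]=1/n$. Taking expectations gives the expansion, with $\beta=\mathbb Ef(\xi^*)>0$.

Write $(\phi/\beta)(V_i^\phi-1/n)=u_i+\eta_i$. Since $\eta_i=O(1/\phi)$ uniformly and $u_i$ is continuous, the equilibrium inequalities pass to the limit.

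*(ii)* The collinear profiles form a compact subset of $D^n$. Collinear equilibria for arbitrarily large $\phi$ would have a collinear limit point, contradicting part (i) and Theorem 1(ii).

*(iii)* Fix a left–right profile $x^\star$ with ranking $r$. Because $\lambda_1>T_n\lambda_2$, inequality (5) shows that every deviation off the first axis strictly lowers $u_i$. A best response on the axis satisfies (A.1) and differs from the rivals' platforms, so it occupies the only vacant rank. Hence $x_i^\star$ is the unique maximizer of $u_i(\cdot,x_{-i}^\star)$.

At this profile, the Hessian of $\Phi$ in $z_i$ is diagonal, with entries
$$-\frac2{\lambda_1}\qquad\text{and}\qquad\frac2{\lambda_1}\sum_{j\ne i}\frac1{|r_i-r_j|}-\frac2{\lambda_k}<0\quad(k\ge2).$$
Choose disjoint closed balls $B_j\subset D$, centered at the points $x_j^\star$, such that each $u_i$ is uniformly strongly concave in $x_i$ on $\prod_jB_j$.

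I next show that this concavity survives the perturbation $\eta_i$. Write $\nu(s)=\sum_{p\ge1}\nu_ps^p$, a finite sum with $\sum_p\nu_p=1$. Let $X_1,X_2,\dots$ be independent bliss points, and define
$$\delta_j^p=\min_{l\le p}\Delta_{ij}(X_l),\qquad\Pi(\delta)=\mathbb E\prod_{j\ne i}F(\xi_i+\delta_j).$$
The $p$-th moment of $i$'s vote share is the probability that $p$ independent voters all support $i$, which is $\mathbb E\,\Pi(\delta^p/\phi)$. Also, $\Pr(\delta_j^p>t)=\Pr(\Delta_{ij}>t)^p$, so $\sum_p\nu_p\mathbb E\delta_j^p=I(\Delta_{ij})$. Therefore
$$\eta_i=\sum_p\nu_p\,\mathbb E\,\Psi(\delta^p),\qquad\Psi(\delta)=\frac\phi\beta\Big(\Pi(\delta/\phi)-\frac1n\Big)-\frac1m\sum_{j\ne i}\delta_j.$$
The function $\Pi$ has bounded second derivatives, and $\partial_j\Pi(0)=\beta/m$. The first and second derivatives of $\Psi$ are thus $O(1/\phi)$ on bounded sets.

Let $\mathsf D$ denote the symmetric second difference in $x_i$ with step $h$, taken within $B_i$. Each $\delta_j^p$ is concave and uniformly Lipschitz in $x_i$. Taylor's theorem gives
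$$|\mathsf D\,\Psi(\delta^p)|\le\frac C\phi\Big(\|h\|^2+\sum_{j\ne i}|\mathsf D\delta_j^p|\Big)$$
for a constant $C$. By concavity, $\mathbb E|\mathsf D\delta_j^p|=|\mathsf D\,\mathbb E\delta_j^p|$. By ellipticity, $\mathbb E\delta_j^p$ equals $\|x_j\|^2-\|x_i\|^2$ plus a constant multiple of $\|x_i-x_j\|_\Sigma$, which is smooth on $\prod_jB_j$. Hence $|\mathsf D\eta_i|=O(\|h\|^2/\phi)$. For large $\phi$, the continuous function $u_i+\eta_i$ is therefore strictly concave in $x_i$ on $\prod_jB_j$.

Finally, choose short closed intervals $J_j\subset B_j$ of the first axis, centered at $x_j^\star$. Since $x_i^\star$ is a unique maximizer and $D$ is compact, they can be chosen so that all best responses to profiles in $\prod_{j\ne i}J_j$ lie in $B_i$, both under $u_i$ and, for large $\phi$, under $u_i+\eta_i$. These best responses are then unique and continuous. They lie on the first axis, because payoffs are invariant under sign changes of the other coordinates.

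Under $u_i$, the best response is $x_i^\star$ by (A.1), since the order of the parties is unchanged. Strong concavity and $\eta_i=O(1/\phi)$ place the best response under $u_i+\eta_i$ within $O(\phi^{-1/2})$ of $x_i^\star$, and hence in $J_i$ for large $\phi$. Brouwer's theorem gives an equilibrium in $\prod_iJ_i$. ∎
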